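# How Much Damping Does Multi-Class Regression Descent Need? An Exact Threshold Between Global Convergence and Limit Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class Regression Descent (RD) solves one ridge regression per class and averages the resulting steps. We ask when this average still trains a model whose tangent kernel has its spectrum in a fixed interval $[\mu,L]$. On such models, gradient descent and the joint regression step converge from every initial point once the step size is small. We show that the class average has an exact damping threshold. For $C$ unconstrained outputs it is

$$\lambda^*=\frac{L+\mu}{2C}\left(\sqrt{1+\frac{(C-1)^2(L-\mu)^2}{4\mu L}}-C\right).$$

Above $\lambda^*$, small steps give global linear convergence on every such model. Below $\lambda^*$, there is a smooth model, obeying the spectral bounds everywhere, on which the RD flow has an attracting limit cycle and no sufficiently small steps ever halve the loss. With ten classes the threshold is positive once $L/\mu$ exceeds about $6.74$, and it grows like $L\sqrt{L/\mu}$. We also determine the threshold for outputs that sum to one and for mini-batch RD on a fixed partition of the data.

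## 1 INTRODUCTION

Gauss–Newton methods become affordable for large networks when their linear systems are solved in the space of observations. With $n$ observations and $C$ outputs, the system still has size $nC$. Singh et al. (2026) avoid this cost in their Regression Descent algorithm. They regress the residual of each class on that class's Jacobian, which takes $C$ systems of size $n$, and average the $C$ steps. This is their update for classification, but their convergence theorems cover a single output.

Each of the averaged steps ignores its effect on the other classes. Very heavy damping makes this harmless, because the average then approaches a gradient step. It also removes the preconditioning that motivates RD. We therefore ask: *what is the least damping at which the class average is guaranteed to converge?*

Our answer rests on three observations:

1. The class kernels are the diagonal blocks of the full kernel, which limits how far they can turn the step away from the gradient.
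2. In the worst case, the step rotates every class residual without shortening any of them.
3. RD commutes with orthogonal transformations of the observation index, so one bad step can be continued into a closed orbit.

Our contributions are the following:

1. We prove a sharp descent inequality for the class average and deduce global linear convergence above an explicit threshold $\lambda^*$.
2. For every positive damping below $\lambda^*$, we construct an attracting limit cycle. Thus no other Lyapunov function can lower the threshold, and small steps cannot replace damping.
3. For the original step size of RD, we give two sufficient conditions for convergence and the exact threshold in the limit of many classes.
4. We show that the same threshold governs mini-batch RD on a fixed partition, even with a single output.

## 2 RELATED WORK

A uniform lower bound on the tangent kernel implies the Polyak–Łojasiewicz inequality, and is a standard route to convergence of gradient descent on overparameterized models (Liu et al., 2022). Cai et al. (2019) analyze full-batch and mini-batch Gauss–Newton steps for networks so wide that the kernel hardly moves. We allow the kernel to move freely within its spectral bounds.

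For linear models, the class average is a damped block Cimmino method, whose convergence is classical (Elfving, 1980). Analyses of nonlinear block methods typically assume a tangential cone condition, which bounds the relative error of linearization. Examples include Baumeister et al. (2010), Xiao and Yin (2023), and Ding et al. (2026). We make no such assumption.

The closest work is that of Goldshlager et al. (2026). They identify the difficulty of writing the mean subsampled Gauss–Newton step as a preconditioned gradient, and obtain global guarantees by passing to squared volume sampling. We keep equal weights on the blocks and determine when convergence can actually fail. In a similar spirit, Mourrat (2026) constructs periodic orbits of gradient descent-ascent under a two-sided Polyak–Łojasiewicz condition.

Our descent inequality is related to results of Strang (1962) and Nicholson (1979). They show that $AB+BA\succ0$ whenever $A,B\succ0$ have condition numbers below $3+2\sqrt2$. Here one matrix is the block diagonal of the other, which improves the constant for every finite $C$.

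Two tools are borrowed. The first writes a block diagonal as an average of unitary conjugates (see Bhatia, 2000). The second is the logarithmic cutoff behind the local flexibility lemma of Gromov (1986) and Bär and Hanke (2022). We prove the special case that we need.

## 3 MULTI-CLASS REGRESSION DESCENT

### 3.1 Preliminary

**Definition 1 (Multi-Class Problem).** Let $C\ge2$. A model is a differentiable map $g=(g_1,\dots,g_C):\mathbb R^p\to\mathbb R^{nC}$, where $g_j(\theta)\in\mathbb R^n$ lists the predictions for class $j$. Given labels $Y$, the residual and the loss are

$$R=Y-g(\theta),\qquad \Phi(\theta)=\tfrac12\|R\|^2 .$$

Let $D$ be the Jacobian of $g$, with class blocks $D_j$. Let $K=DD^\top$ be the tangent kernel, and let $B=\operatorname{diag}(D_1D_1^\top,\dots,D_CD_C^\top)$ be its block diagonal.

We treat two kinds of output together.

- For *free outputs*, set $\mathcal V=\mathbb R^{nC}$ and $q=C-1$.
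- For *normalized outputs*, the $C$ predictions of each observation sum to one, and so do its labels. Set $\mathcal V=\{v:\sum_jv_j=0\}$ and $q=C-2$.

In both cases $R$ and the range of $D$ lie in $\mathcal V$. We write $P$ for the orthogonal projector onto $\mathcal V$. Norms are Euclidean for vectors and spectral for matrices.

### 3.2 Update Rule

For a damping parameter $\lambda>0$, define

$$F_j=D_j^\top(D_jD_j^\top+\lambda I)^{-1}R_j,\qquad F=\sum_{j=1}^CF_j=D^\top(B+\lambda I)^{-1}R .$$

We study the iteration

$$\theta_{k+1}=\theta_k+\delta F(\theta_k). \tag{1}$$

Equation (22) of Singh et al. (2026), with constant regularization $c$, is the case $\delta=1/C$ and $\lambda=nCc$. Allowing smaller $\delta$ separates the effect of averaging from the ordinary risk of taking too long a step. We call $\dot\theta=F(\theta)$ the *RD flow*. The *joint* regression direction is obtained by replacing $B$ with $K$.

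## 4 CONVERGENCE ANALYSIS

**Assumption 1 (Conditioning and Smoothness).** There are constants $0<\mu\le L$ and $H>0$ such that:

1. $\mu P\preceq K(\theta)\preceq LP$ for all $\theta$.
2. The Jacobian $D$ is $H$-Lipschitz.

Put $\kappa=L/\mu$ and define

$$\boxed{\ \lambda^*=\frac{L+\mu}{2C}\left(\sqrt{1+\frac{q^2(L-\mu)^2}{4\mu L}}-q-1\right).\ } \tag{2}$$

All proofs are in the Appendix.

**Theorem 1 (Descent Inequality).** At any point where $\mu P\preceq K\preceq LP$,

$$\langle-\nabla\Phi,F\rangle\ge(\lambda-\lambda^*)\|F\|^2,\qquad \|F\|\ge\frac{\sqrt\mu}{L+\lambda}\|R\| .$$

The joint direction satisfies both inequalities with $\lambda^*$ replaced by $0$. So $\lambda^*$ measures the damping that is used up by treating the classes separately.

**Theorem 2 (Global Convergence Above the Threshold).** Under Assumption 1, let $\lambda>\lambda^*$ and

$$0<\delta\le\frac{\lambda-\lambda^*}{L+H\|R(\theta_0)\|}.$$

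Then the iterates (1) converge to a zero of $R$, and

$$\Phi(\theta_{k+1})\le\left(1-\frac{\delta\mu(\lambda-\lambda^*)}{(L+\lambda)^2}\right)\Phi(\theta_k).$$

In particular, the original step $\delta=1/C$ converges whenever $\lambda\ge\lambda^*+(L+H\|R(\theta_0)\|)/C$.

A failure of descent need not prevent convergence. On linear models, for instance, the class average converges for every $\lambda>0$. Our main result shows that for nonlinear models the worst-case thresholds for descent and for convergence coincide.

**Theorem 3 (Limit Cycles Below the Threshold).** Let $0<\lambda<\lambda^*$, $n\ge4$ and $p\ge\dim\mathcal V$. Fix any labels, any $H>0$ and any bounded set $\Theta_0\subset\mathbb R^p$. There are a $C^\infty$ model satisfying Assumption 1 and a number $\delta_0>0$ such that, for every $\theta_0\in\Theta_0$:

1. The RD flow from $\theta_0$ approaches a nonconstant periodic orbit exponentially fast. On this orbit the loss of every class is a positive constant.
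2. For every sequence of step sizes in $(0,\delta_0]$, the iterates (1) satisfy $\Phi(\theta_k)\ge\frac12\Phi(\theta_0)>0$ for all $k$.

Every stationary point of the loss in this model is a global minimum. By the argument for Theorem 2, gradient descent and the joint direction both reach zero loss on it with small steps.

From (2), $\lambda^*>0$ exactly when $q\ge1$ and

$$\kappa+\kappa^{-1}>6+8/q .$$

Table 1 lists the resulting critical condition numbers. For $q\ge1$ and large $\kappa$ we have $\lambda^*\sim\frac{q}{4C}L\sqrt\kappa$. Hence no fixed multiple of the largest kernel eigenvalue is enough damping.

| Outputs | $C=2$ | $C=3$ | $C=10$ | $C\to\infty$ |
|---|---|---|---|---|
| Free | $7+4\sqrt3$ | $5+2\sqrt6$ | $\approx6.74$ | $3+2\sqrt2$ |
| Normalized | $\infty$ | $7+4\sqrt3$ | $\approx6.85$ | $3+2\sqrt2$ |

Table 1: Largest $\kappa$ for which every $\lambda>0$ guarantees convergence with small steps.

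Cycles require a residual large enough for the kernel to change along the run. The next result quantifies this, and holds on both sides of the threshold.

**Theorem 4 (Convergence from Small Residuals).** Under Assumption 1, let $0<\delta\le1/C$ and $\lambda\ge4\sqrt\kappa\,H\|R(\theta_0)\|$. Then

$$\Phi(\theta_k)\le\frac{L+\lambda}{\lambda}\exp\left(-\frac{\delta\mu k}{3(L+\lambda)}\right)\Phi(\theta_0).$$

With many classes, the factor $1/C$ is itself a small step size. The threshold then applies to the unmodified algorithm.

**Corollary 1 (Original Step Size).** Consider free outputs with $n\ge4$ and $\delta=1/C$. Fix $\mu,L,H,\lambda$, and let

$$\lambda^*_\infty=\frac{L+\mu}{2}\left(\frac{L-\mu}{2\sqrt{\mu L}}-1\right).$$

If $\lambda>\lambda_\infty^*$, then for every $r$ and all sufficiently large $C$, the loss tends to zero whenever Assumption 1 holds and $\|R(\theta_0)\|\le r$. If $\lambda<\lambda^*_\infty$, there is an $r$ for which this implication fails for all sufficiently large $C$.

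## 5 MINI-BATCH

The blocks need not be classes. Take a single-output model with $nC$ observations, split into $C$ batches of size $n$, and let $F_j$ be the RD direction for batch $j$. An *epoch* applies $\theta\leftarrow\theta+\delta F_j(\theta)$ once for each $j$, in any order. Use (2) with $q=C-1$.

**Corollary 2 (Mini-Batch Threshold).** Under Assumption 1, if $\lambda>\lambda^*$, then for every $\theta_0$ and all sufficiently small $\delta$ the loss tends to zero geometrically. This holds even if the partition changes between epochs. If $0<\lambda<\lambda^*$, $n\ge4$ and the partition is fixed, then on the model of Theorem 3, for $\theta_0\in\Theta_0$ and all sufficiently small $\delta$, the loss after every epoch is at least $\frac12\Phi(\theta_0)$.

Averaging Theorem 1 over all partitions also shows that, for $\lambda>\lambda^*$, the expected step from one uniformly sampled batch is a descent direction.

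## 6 ADAPTIVE REGULARIZATION PARAMETER

Singh et al. (2026) increase $c$ whenever the ratio of successive squared residual norms exceeds $0.9$, up to a clamp $c_{\rm upper}$. Near our cycle, with full batches and small steps, this ratio is close to one. Suppose that $nCc_{\rm upper}<\lambda^*$, and apply Theorem 3 with $\lambda=nCc_{\rm upper}$. A run started at the clamp then stays there and remains trapped. A worst-case guarantee for the adaptive rule with small steps therefore requires $c_{\rm upper}\ge\lambda^*/(nC)$.

## 7 DISCUSSION AND FUTURE WORK

A well-conditioned tangent kernel does not by itself make class averaging safe. The damping required in the worst case is given by (2). For large $\kappa$ it exceeds the whole spectrum of the kernel, so that little preconditioning remains.

These results have limits. They leave open the boundary case $\lambda=\lambda^*$ and sharpness for $n\le3$. For fixed $C$ and $\delta=1/C$, our conditions are only sufficient. Theorem 1 applies pointwise to softmax networks, but bounded outputs cannot satisfy Assumption 1 on all of $\mathbb R^p$. Accordingly, our normalized examples have outputs that sum to one without being confined to $[0,1]$.

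The cycling models are constructed, and they do not contradict the good performance reported for RD. The trapping is nevertheless robust: by inequality (8) below, it survives every sufficiently small $C^1$ perturbation of the model. It would be useful to know whether standard architectures produce such cycles, and to find the exact threshold when batches are reshuffled.

## References

C. Bär and B. Hanke. Local flexibility for open partial differential relations. *Communications on Pure and Applied Mathematics*, 75, 2022. arXiv:1809.05703.

J. Baumeister, B. Kaltenbacher, and A. Leitão. On Levenberg–Marquardt–Kaczmarz iterative methods for solving systems of nonlinear ill-posed equations. *Inverse Problems and Imaging*, 4, 2010.

R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly*, 107, 2000.

T. Cai, R. Gao, J. Hou, S. Chen, D. Wang, D. He, Z. Zhang, and L. Wang. Gram-Gauss-Newton method: Learning overparameterized neural networks for regression problems, 2019. arXiv:1905.11675.

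R. Ding, D. Wang, and J. Zou. Average block nonlinear Kaczmarz methods with adaptive momentum for nonlinear systems of equations, 2026. arXiv:2603.26381.

T. Elfving. Block-iterative methods for consistent and inconsistent linear equations. *Numerische Mathematik*, 35, 1980.

G. Goldshlager, J. Hu, and L. Lin. A sketch-and-project analysis of subsampled natural gradient algorithms. In *ICML*, 2026. arXiv:2508.21022.

M. Gromov. *Partial Differential Relations*. Springer, 1986.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 59, 2022.

J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics, 2026. arXiv:2602.16517.

D. W. Nicholson. Eigenvalue bounds for $AB+BA$, with $A$, $B$ positive definite matrices. *Linear Algebra and its Applications*, 24, 1979.

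K. Singh, N. Hengartner, B. Bell, H. H. Zhang, and J. M. Hyman. Regression Descent: A statistical framework for neural network optimization. In *AISTATS*, PMLR 300, 2026.

W. G. Strang. Eigenvalues of Jordan products. *American Mathematical Monthly*, 69, 1962.

A. Xiao and J. Yin. On averaging block Kaczmarz methods for solving nonlinear systems of equations, 2023. arXiv:2307.15283.

## 8 APPENDIX

Throughout, let

$$m=\frac{L+\mu}2,\qquad h=\frac{L-\mu}2,\qquad b^*=\sqrt{1+\frac{q^2h^2}{\mu L}}-1\ge0,\qquad \omega=\exp(2\pi i/C).$$

Then

$$qm+C\lambda^*=mb^*,\qquad b^*(b^*+2)\mu L=q^2h^2. \tag{3}$$

The three supporting lemmas follow the proofs of the main results.

### Proof of Theorem 1

Let $\gamma=(B+\lambda I)^{-1}R$, $x=P\gamma$ and $u=Kx=DF$. Then $\|F\|^2=\langle x,u\rangle$ and $\langle-\nabla\Phi,F\rangle=\langle R,u\rangle$. By Lemma 1,

$$CR=u+K'x,\qquad \|K'-(qm+C\lambda)I\|\le qh .$$

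Since $q+1\le C$, we obtain

$$\|R\|\le(L+\lambda)\|x\|,\qquad \|F\|^2\ge\mu\|x\|^2. \tag{4}$$

This proves the second claim.

The first claim is trivial if $x=0$. Otherwise, by homogeneity in $R$, assume $\|x\|=1$, and put $s=\|u\|$. Using (3),

$$C\langle R,u\rangle\ge s^2+(qm+C\lambda)\langle x,u\rangle-qhs=\big[s^2+mb^*\langle x,u\rangle-qhs\big]+C(\lambda-\lambda^*)\|F\|^2 .$$

As in the usual proof of the Kantorovich inequality, $(K-\mu I)(LI-K)\succeq0$ on $\mathcal V$ gives $2m\langle x,u\rangle\ge s^2+\mu L$. The bracket is therefore at least

$$\tfrac12\big[(b^*+2)s^2-2qhs+b^*\mu L\big]=\tfrac12\big(s\sqrt{b^*+2}-\sqrt{b^*\mu L}\big)^2\ge0 .\qquad\square$$

### Proof of Theorem 2

For a step $\Delta$, let $R^+=R(\theta+\Delta)$. Assumption 1 gives $\|R^+-R\|\le\sqrt L\|\Delta\|$ and $\|R^+-R+D\Delta\|\le\frac H2\|\Delta\|^2$. Expanding $\frac12\|R^+\|^2$ yields

$$\Phi(\theta+\Delta)\le\Phi(\theta)+\langle\nabla\Phi,\Delta\rangle+\tfrac12(L+H\|R\|)\|\Delta\|^2. \tag{5}$$

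Suppose inductively that $\|R(\theta_k)\|\le\|R(\theta_0)\|$, and take $\Delta=\delta F$. Theorem 1 and the bound on $\delta$ give

$$\Phi(\theta_{k+1})-\Phi(\theta_k)\le-\frac\delta2(\lambda-\lambda^*)\|F\|^2\le-\frac{\delta\mu(\lambda-\lambda^*)}{(L+\lambda)^2}\Phi(\theta_k).$$

This closes the induction. Since $\|F\|\le\sqrt L\|R\|/\lambda$, the steps are summable and the iterates converge. $\square$

### Proof of Theorem 3

We first take the parameter space to be $\mathcal V$ and construct $g=Y+G$ with $G:\mathcal V\to\mathcal V$. Note that $\lambda^*>0$ forces $q\ge1$ and $\mu<L$.

**Step 1: the kernel at one point.** Regard $\mathbb C$ as a real plane, take all tensor products over $\mathbb R$, and write $\mathbb R^n=(\mathbb C\otimes\mathbb R^2)\oplus\mathbb R^{n-4}$. Accordingly,

$$\mathbb R^{nC}=(\mathbb C^C\otimes\mathbb R^2)\oplus\mathbb R^{(n-4)C},\qquad \mathcal V=(\mathcal W\otimes\mathbb R^2)\oplus\mathcal V' .$$

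Here $\mathcal W$ is $\mathbb C^C$ for free outputs and its sum-zero subspace for normalized outputs. In both cases the unit vector $e=C^{-1/2}(\omega^j)_{j=1}^C$ lies in $\mathcal W$. Let $E$ be the orthogonal projector onto $\mathbb Ce$.

Let $Z$ be the orthogonal projector onto $\{(t_je_j)_j:t_j\in\mathbb R\}$. Then $Ze=e$ and $Z(ie)=0$. So $e,ie$ extend to a real orthonormal basis $e,ie,f_1,f_2,\dots$ of $\mathcal W$ that diagonalizes the quadratic form of $Z$. Put $\zeta_\ell=\langle f_\ell,Zf_\ell\rangle$.

Apply Lemma 2 to the numbers $\zeta_\ell$, obtaining $A,A',x$ and $M=A+qA'+C\lambda I$. Define

$$K_*=\big(E\otimes A+(P_{\mathcal W}-E)\otimes A'\big)\oplus mP_{\mathcal V'} .$$

Its spectrum on $\mathcal V$ lies in $(\mu,L)$. The diagonal class blocks of $E$ equal $I/C$. Those of $P_{\mathcal W}$ and $P_{\mathcal V'}$ equal $(q+1)I/C$. The block diagonal $B_*$ of $K_*$ therefore satisfies

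$$C(B_*+\lambda I)=(I\otimes M)\oplus\big((q+1)m+C\lambda\big)I. \tag{6}$$

**Step 2: a periodic orbit.** Let $Q_\phi=\exp(\phi J)$ rotate the factor $\mathbb R^2$ through the angle $\phi$ and fix the second summand. It preserves $\mathcal V$ and acts orthogonally within each class. Put

$$\theta_*=-\frac{e\otimes Mx}{\|Mx\|},\qquad\tau=J\theta_*,\qquad\Gamma=\{Q_\phi\theta_*:\phi\in\mathbb R\}.$$

Lemma 3 provides a map $G$ that commutes with every $Q_\phi$ and obeys the spectral bounds with uniform slack. At $\theta_*$ it has $K=K_*$, $G=\sigma\theta_*$ and $D\tau=\sigma\tau$, for some $\sigma>0$.

Rescale $x$ by a positive factor so that $\|Mx\|=C\sigma$. This preserves $\theta_*$ and the conclusions of Lemma 2. By (6), at $\theta_*$ we have

$$R_*=\frac{e\otimes Mx}{C},\qquad\gamma=(B_*+\lambda I)^{-1}R_*=e\otimes x,\qquad DF=K_*\gamma=e\otimes Ax .$$

Since $Ax\perp Mx$ in $\mathbb R^2$, the vector $DF$ is a nonzero multiple of $\tau$. The map $D$ is invertible on $\mathcal V$ and $D\tau=\sigma\tau$, so $F(\theta_*)$ is also a nonzero multiple of $\tau$.

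Replacing $\theta$ by $Q_\phi\theta$ multiplies $R$ by $Q_\phi$ and conjugates $D$, $K$ and $B$ by $Q_\phi$. Hence $F(Q_\phi\theta)=Q_\phi F(\theta)$, and $\Gamma$ is a nonconstant periodic orbit. Each $\|R_j\|$ is a positive constant on it.

**Step 3: the response of $F$ to the Jacobian.** The direction $F$ is a smooth function of the pair $(D,R)$. At $\theta_*$, for $v\in\mathcal V$, define

$$Tv=\frac{d}{dt}\Big|_{t=0}F(D+tR_*v^\top,R_*).$$

Let $a=\langle R_*,\gamma\rangle=\langle x,Mx\rangle/C>0$. Then $\langle R_{*,j},\gamma_j\rangle=a/C$ for every $j$. With $W_j=(D_jD_j^\top+\lambda I)^{-1}$, the derivative of $F_j$ is

$$\frac aCv-D_j^\top W_j\big(R_{*,j}v^\top D_j^\top+D_jvR_{*,j}^\top\big)\gamma_j=\frac aCv-F_j\langle F_j,v\rangle-\frac aCD_j^\top W_jD_jv .$$

Thus $T$ is the symmetric operator

$$T=aI-\frac aCD^\top(B_*+\lambda I)^{-1}D-\sum_jF_jF_j^\top .$$

We claim that its compression $T_\perp$ to $\tau^\perp$ is invertible. Substitute $w=Dv\in\mathcal V$. Because $F=D^\top\gamma$ is a nonzero multiple of $\tau$, the constraint $v\perp\tau$ becomes $w\perp e\otimes x$. Also $\langle F_j,v\rangle=\langle\gamma_j,w_j\rangle$, so

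$$\frac{\langle v,Tv\rangle}a=\langle w,K_*^{-1}w\rangle-\big\langle w,[C(B_*+\lambda I)]^{-1}w\big\rangle-\frac{\langle w,(Z\otimes xx^\top)w\rangle}{\langle x,Mx\rangle}.$$

Here $K_*$ is inverted on $\mathcal V$, and $Z\otimes xx^\top$ is zero on the second summand. By (6), the form splits over the following subspaces of $(e\otimes x)^\perp$.

- On $e\otimes x^\perp$ and on $ie\otimes\mathbb R^2$, it is given by $A^{-1}-M^{-1}\succ0$.
- On $f_\ell\otimes\mathbb R^2$, it is given by $A'^{-1}-M^{-1}-\zeta_\ell xx^\top/\langle x,Mx\rangle$, which is invertible by Lemma 2.
- On $\mathcal V'$, it is the positive scalar $m^{-1}-((q+1)m+C\lambda)^{-1}$.

This proves the claim.

**Step 4: making the orbit attract.** A point at distance less than one from $\Gamma$ can be written as $Q_\phi(\theta_*+z)$, with $z\perp\tau$ and $\|z\|$ equal to that distance. Both $z$ and $\phi$ modulo $2\pi$ are unique.

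Let $S=-\nu T_\perp$ with $\nu>0$. Let $\psi$ be a smooth function that equals one near $0$ and vanishes on $[1,\infty)$. Add to $G$ the term

$$\tfrac12\,\psi(\|z\|/\varepsilon)\,\langle z,Sz\rangle\,Q_\phi R_* .$$

This term commutes with the rotations and vanishes on $\Gamma$ together with its Jacobian. So Step 2 remains valid. For fixed $\nu$ its Jacobian is uniformly $O(\varepsilon)$, so the spectral bounds survive when $\varepsilon$ is small.

At $\theta_*+z$, as $z\to0$, the added term is $O(\|z\|^2)$ and its Jacobian is $R_*(Sz)^\top+O(\|z\|^2)$. The new vector field therefore satisfies

$$\tilde F(\theta_*+z)=F(\theta_*)+F'(\theta_*)z+TSz+O(\|z\|^2).$$

Since $F(\theta_*)\perp z$,

$$\langle z,\tilde F(\theta_*+z)\rangle=\langle z,F'(\theta_*)z\rangle-\nu\|T_\perp z\|^2+O(\|z\|^3).$$

By Step 3, we can fix $\nu$ so that the quadratic part is at most $-2\|z\|^2$. Next fix $\varepsilon$, and from now on use the modified model and drop the tilde. For some $\rho\in(0,1)$, rotational symmetry gives

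$$\langle\theta-\pi(\theta),F(\theta)\rangle\le-d(\theta)^2\qquad\text{on }\ \mathcal U=\{\theta:d(\theta)\le\rho\}, \tag{7}$$

where $d$ is the distance to $\Gamma$ and $\pi$ is the nearest point of $\Gamma$. Shrink $\rho$ so that $\min_{\mathcal U}\Phi\ge\frac12\max_{\mathcal U}\Phi>0$.

Along the flow in $\mathcal U$, (7) gives $(d^2)'\le-2d^2$. This proves part 1 for initial points in $\mathcal U$. For $\theta\in\mathcal U$ and any error vector $\xi$, expanding $\|\theta+\delta(F+\xi)-\pi(\theta)\|^2$ gives

$$d\big(\theta+\delta(F+\xi)\big)^2\le(1-\delta)\,d(\theta)^2+\delta\big(\|\xi\|^2+\delta\|F+\xi\|^2\big). \tag{8}$$

As $F$ is bounded on $\mathcal U$, there is a $\delta_0\in(0,1)$ such that the new point lies in $\mathcal U$ whenever $\delta\le\delta_0$ and $\|\xi\|\le\rho/2$. Taking $\xi=0$ proves part 2 for initial points in $\mathcal U$.

**Step 5: scaling.** The Jacobian of $G$ is smooth and constant outside a compact set, so it is Lipschitz. Replace $G(\theta)$ by $tG(\theta_*+\theta/t)$. This preserves the spectral bounds and divides the Lipschitz constant by $t$. The map $\theta\mapsto\theta_*+\theta/t$ carries the new flow and iteration to the old ones, with the same $\lambda$ and $\delta$.

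The new trapping region contains the ball of radius $t\rho$ about the origin. For large $t$, we therefore meet the requirements on both $H$ and $\Theta_0$. If $p>\dim\mathcal V$, append parameters on which the model does not depend. $\square$

### Proof of Theorem 4

Let $W=(B+\lambda I)^{-1}$, $\|v\|_W^2=\langle v,Wv\rangle$ and $V=\|R\|_W^2$. A superscript $+$ denotes the value after one step. We may assume $V>0$. Put

$$f=\|F\|/\sqrt V,\qquad\epsilon=H\sqrt{V/\lambda}.$$

With $x$ as in (4), we have $V=\langle R,x\rangle\le(L+\lambda)\|x\|^2$. Hence $f^2\ge\mu/(L+\lambda)$.

Since $D^\top WD\preceq CI$ and $\delta\le1/C$,

$$\|R-\delta DF\|_W^2\le V-2\delta\|F\|^2+C\delta^2\|F\|^2\le V(1-\delta f^2).$$

The Taylor remainder has $W$-norm at most $H\delta^2\|F\|^2/(2\sqrt\lambda)$. Therefore

$$\|R^+\|_W\le\sqrt V\big(1-\tfrac12\delta f^2+\tfrac12\epsilon\delta^2f^2\big). \tag{9}$$

Next we compare $W^+$ with $W$. We have $\|D_j^+-D_j\|\le H\delta\|F\|=\sqrt\lambda\,\epsilon\delta f$. For a unit vector $v\in\mathbb R^n$, put $t=\|(D_j^+)^\top v\|\le\sqrt L$. Then

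$$\frac{t\sqrt\lambda}{t^2+\lambda}\le\frac t{\sqrt{t^2+\lambda}}\le\sqrt{\frac L{L+\lambda}}\le\sqrt\kappa\,f,$$

and so

$$\frac{\|D_j^\top v\|^2+\lambda}{t^2+\lambda}\le1+2\sqrt\kappa\,\epsilon\delta f^2+\epsilon^2\delta^2f^2 .$$

Thus $W^+$ is at most this factor times $W$. Combining this with (9),

$$V^+\le V\exp\Big(-\delta f^2\big[1-\epsilon\delta-2\sqrt\kappa\,\epsilon-\epsilon^2\delta\big]\Big).$$

If $\epsilon\le1/(4\sqrt\kappa)$, the bracket is at least $11/32>1/3$, because $\delta\le1/2$. This bound on $\epsilon$ holds initially, since $V\le\|R\|^2/\lambda$. It persists because $V$ decreases. The theorem follows from $\lambda V\le\|R\|^2\le(L+\lambda)V$. $\square$

### Proof of Corollary 1

As $C\to\infty$, the threshold (2) tends to $\lambda_\infty^*$. The first claim then follows from Theorem 2.

If $\lambda<\lambda^*_\infty$, choose $C_0$ whose threshold exceeds $\lambda$. Take a model and an initial point from Theorem 3 with $C_0$ classes, and let $r$ be the initial residual norm. For $C\ge\max(C_0,1/\delta_0)$, add classes $g_j=Y_j+\sqrt L\,\vartheta_j$ with new parameters $\vartheta_j\in\mathbb R^n$, initially zero. Assumption 1 and the initial residual norm are preserved. The new parameters never move, and the old ones follow (1) with $\delta=1/C\le\delta_0$. $\square$

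### Proof of Corollary 2

Suppose that an epoch starts at $\theta$, with $\|R(\theta)\|\le\|R(\theta_0)\|$. On the ball of radius $\|R(\theta)\|/\sqrt L$ about $\theta$, the residual norm is at most $2\|R(\theta)\|$. On this ball, $\|F_j\|\le2\sqrt L\|R(\theta)\|/\lambda$, and $F_j$ has a Lipschitz constant depending only on $L,H,\lambda$ and $\|R(\theta_0)\|$.

For small $\delta$, the epoch therefore stays in the ball and ends at

$$\theta+\delta\big(F(\theta)+\xi\big),\qquad\|\xi\|=O(\delta\|R(\theta)\|),$$

uniformly over orders and partitions. If $\lambda>\lambda^*$, then (5) and Theorem 1 show that the loss is multiplied by at most

$$1-\frac{2\delta\mu(\lambda-\lambda^*)}{(L+\lambda)^2}+O(\delta^2).$$

Induction proves the first claim. For the second, the same expansion holds uniformly on the trapping region, where the residual is bounded. Now apply (8). $\square$

### Supporting Lemmas

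**Lemma 1 (Class Coupling).** Suppose that $\mu P\preceq K\preceq LP$ and $R\in\mathcal V$. Let $\gamma=(B+\lambda I)^{-1}R$ and $x=P\gamma$. Then $CR=Kx+K'x$ for a symmetric operator $K'$ on $\mathcal V$ with spectrum in $[q\mu+C\lambda,\ qL+C\lambda]$.

*Proof.* Let $\Omega=\operatorname{diag}(\omega I_n,\dots,\omega^CI_n)$, and write $\operatorname{bd}$ for the block diagonal part. The map

$$\Psi(X)=C\operatorname{bd}(X)-X=\sum_{\ell=1}^{C-1}\Omega^\ell X\Omega^{-\ell}$$

preserves the semidefinite order. Also $\Psi(P)=(q+1)I-P$, which acts on $\mathcal V$ as $qI$. The matrix $X=\Psi(K)+C\lambda I$ satisfies

$$0\prec\mu\Psi(P)+C\lambda I\preceq X\preceq L\Psi(P)+C\lambda I .$$

Invert these inequalities and compress them to $\mathcal V$. This shows that $K'=(PX^{-1}P|_{\mathcal V})^{-1}$ has the stated spectrum.

Finally, $CR=K\gamma+X\gamma$. Both $R$ and $K\gamma=Kx$ lie in $\mathcal V$, so $v=X\gamma$ does too. Hence $x=PX^{-1}Pv$, that is, $v=K'x$. $\square$

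**Lemma 2 (A Planar Configuration).** Let $0<\lambda<\lambda^*$, and let finitely many real numbers $\zeta_\ell$ be given. There are symmetric $2\times2$ matrices $A,A'$ with spectra in $(\mu,L)$ and a vector $x\ne0$ such that, with $M=A+qA'+C\lambda I$:

1. $\langle Mx,Ax\rangle=0$.
2. $A'^{-1}-M^{-1}-\zeta_\ell xx^\top/\langle x,Mx\rangle$ is invertible for every $\ell$.

*Proof.* Put $b=q+C\lambda/m$. By (3), $q<b<b^*$ and $b(b+2)\mu L<q^2h^2$. Let $s=qh/(b+2)$. Then $s<h<L$. Also $qhs>b\mu L>qh\mu$, so $s>\mu$.

Start with $A=\operatorname{diag}(\mu,L)$ and a unit vector $x$ such that $\|Ax\|=s$. Since $A^2-2mA+\mu LI=0$, we have $2m\langle x,Ax\rangle=s^2+\mu L$. Let $\Sigma$ be an orthogonal reflection taking $x$ to $Ax/s$, and put $A'=mI-h\Sigma$. Its eigenvalues are $\mu$ and $L$, and

$$\langle Mx,Ax\rangle=s^2+mb\langle x,Ax\rangle-qhs=\frac12\left(b\mu L-\frac{q^2h^2}{b+2}\right)<0 .$$

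For the pair $(mI,mI)$ in place of $(A,A')$, the same inner product is positive. It therefore vanishes at an interior point of the segment between the two pairs. Rename that point $(A,A')$. Its spectra lie in $(\mu,L)$, and part 1 holds.

For part 2, let $N=M-A'$, which is positive definite because $q\ge1$. Then $(A'^{-1}-M^{-1})^{-1}=A'+A'N^{-1}A'$. Put $v=A'x$. By the matrix determinant lemma, the matrix in part 2 is singular exactly when

$$\zeta_\ell\big(\langle x,v\rangle+\langle v,N^{-1}v\rangle\big)=\langle x,Mx\rangle. \tag{10}$$

Let $y\perp x$ be a unit vector, and replace $A$ by $A+tyy^\top$ for small $t\ge0$. This changes none of $Ax$, $Mx$ and $v$. It lowers $\langle v,N^{-1}v\rangle$ by

$$\frac{t\,\langle y,N^{-1}v\rangle^2}{1+t\langle y,N^{-1}y\rangle}.$$

If $\langle y,N^{-1}v\rangle\ne0$, this is strictly increasing in $t$. Each equation (10) then excludes at most one value of $t$, and we are done.

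Otherwise $v=\alpha Nx$ for some $\alpha$, and $\alpha>0$ because $A',N\succ0$. Then $Mx=Nx+v$ is a positive multiple of $v$, so part 1 gives $\langle v,Ax\rangle=0$. But this implies $\langle Mx,Ax\rangle=\|Ax\|^2+C\lambda\langle x,Ax\rangle>0$, a contradiction. $\square$

**Lemma 3 (Extension Within the Spectral Bounds).** Let $Q_\phi,J,\theta_*,\tau,\Gamma$ be as in Step 2 of the proof of Theorem 3. Let $K_*$ be symmetric on $\mathcal V$ with spectrum in $(\mu,L)$, and put $\sigma=\langle\tau,K_*^{-1}\tau\rangle^{-1/2}$. There is a smooth map $G:\mathcal V\to\mathcal V$, commuting with every $Q_\phi$, whose Jacobian $D$ has the following properties:

1. $G(\theta)=\sigma\theta$ on $\Gamma$ and outside a compact set.
2. At $\theta_*$, $DD^\top=K_*$ and $D\tau=\sigma\tau$.
3. The spectra of $D(\theta)D(\theta)^\top$, for all $\theta\in\mathcal V$, lie in one compact subset of $(\mu,L)$.

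*Proof.* For $t\in[0,1]$, define $K_t$ by

$$K_t^{-1}=(1-t)\sigma^{-2}I+tK_*^{-1}.$$

Since $\sigma^2\in(\mu,L)$, the spectra of the $K_t$ lie in a compact subset of $(\mu,L)$. Let $K_t=\Lambda_t\Lambda_t^\top$ be the lower triangular Cholesky factorization in an orthonormal basis whose last vector is $\tau$. Then $\Lambda_t$ is smooth in $t$, $\Lambda_0=\sigma I$, and $\Lambda_t\tau$ is a positive multiple of $\tau$. Moreover, $\|\Lambda_t^{-1}\tau\|^2=\langle\tau,K_t^{-1}\tau\rangle=\sigma^{-2}$. Hence

$$\Lambda_t\tau=\sigma\tau\qquad\text{for all }t. \tag{11}$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, equals one on $[2,\infty)$, and has $|\chi_0'|\le1$. For small $\varepsilon>0$, put $\chi(r)=\chi_0(\varepsilon\log(\varepsilon/r))$, with $\chi(0)=1$. Then $\chi=1$ near $0$, $\chi=0$ on $[\varepsilon,\infty)$, and $|r\chi'(r)|\le\varepsilon$.

For $z\perp\tau$ with $\|z\|<1$, define

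$$G\big(Q_\phi(\theta_*+z)\big)=Q_\phi\big(\sigma\theta_*+\Lambda_{\chi(\|z\|)}z\big),$$

and set $G(\theta)=\sigma\theta$ elsewhere. This map is smooth, commutes with the rotations, and satisfies parts 1 and 2.

By symmetry, it suffices to check part 3 at $\theta_*+z$ with $\|z\|\le\varepsilon$. Write $\Lambda=\Lambda_{\chi(\|z\|)}$. For a unit vector $v\perp\tau$, differentiation in $z$ and the bound on $r\chi'(r)$ give

$$Dv=\Lambda v+O(\varepsilon).$$

Differentiation in $\phi$, together with (11), gives

$$D(\tau+Jz)=\sigma\tau+J\Lambda z=\Lambda(\tau+Jz)+O(\varepsilon).$$

The implied constants do not depend on $z$ or $\varepsilon$. Since $\|Jz\|\le\varepsilon$, the two estimates imply $\|D-\Lambda\|=O(\varepsilon)$. Part 3 follows for sufficiently small $\varepsilon$. $\square$
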